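\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\Abs{\lVert}{\rVert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hO}{\widehat{O}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Prep}{\mathsf{Prep}}
\newcommand{\Term}{\mathsf{Term}}

\title{Time-Efficient Simulation and Measurement of\\ Dense Local Hamiltonians via Coherent Sampling}
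\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample-optimal estimators for quantum states often measure a sum of about $n^k$ terms, each acting on $k$ of the $n$ samples. We show how to simulate and measure such sums at a cost that does not depend on the number of terms. Let $k$ be constant, and let $H$ be a $k$-local Hamiltonian on $n$ qubits whose terms have total weight $\lambda$ and weight at most $\Lambda$ on each qubit. Suppose that polylogarithmic-size circuits can sample a term in superposition and exponentiate it. Counting one- and two-qubit gates with unrestricted connectivity, we obtain the following.\footnote{$\tO(\cdot)$ hides a factor $\ell^{O(1)}$ and $\hO(\cdot)$ hides a factor $\ell^{O(\log \ell)}$, where $\ell$ is the logarithm of the product of the size parameters and inverse errors in the statement.}
\begin{itemize}
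\item A circuit for $e^{-iHt}$ with $\hO(n+n\Lambda t)$ gates and depth $\hO(1+\Lambda t)$. When $\Lambda=O(\lambda/n)$, the gate count is $\hO(n+\lambda t)$, compared with $\tO(n\lambda t)$ for qubitization. For black-box access to the terms, this is optimal up to the hidden factor. It gives polynomial improvements for long-range and Sachdev--Ye--Kitaev Hamiltonians with efficiently computable couplings.
\item A measurement, to precision $\varepsilon$, of the average of any bounded, efficiently implementable $k$-copy observable over $n$ samples, in time $\hO(n+1/\varepsilon)$. In particular, $2$-R\'enyi entropy estimation and closeness testing of two unknown states take time almost linear in their optimal sample complexity.
\end{itemize}
The algorithm holds many sampled terms in superposition and applies them together. We bound the effect of their collisions by showing that the samples stay spread out. We also construct product formulas of order $p$ with $p^{O(\log p)}$ stages, where Suzuki's formulas have $2^{\Theta(p)}$.
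\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A quantum estimator that uses few samples need not be fast. Wang and Zhang \cite{WZ24} asked whether quantum entropies can be estimated in time linear in the number of samples. Their \emph{samplizer} achieves this by using density matrix exponentiation \cite{LMR14}, which spends one partial swap on each sample. For R\'enyi entropies, however, it uses more samples than necessary. Order two already shows the difficulty. For an $N$-dimensional state and constant error, $\Theta(N)$ samples are optimal \cite{AISW20}, while the estimator for this order in \cite{WZ24} takes $\tO(N^2)$ samples and time.

The optimal estimator measures the sum of the swaps on \emph{all pairs} of samples. So does the optimal closeness tester \cite{BOW19}, with suitable signs. More generally, the natural estimator of $\tr(O\rho^{\otimes k})$ measures the average of $O$ over all $k$-tuples of the $n$ samples, known as a quantum U-statistic \cite{GB10}. Such an observable is a dense local Hamiltonian, and it can be measured by simulating its evolution.

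Each of the standard simulation methods loses a polynomial factor here. Write $\lambda$ for the total weight of the terms and $t$ for the evolution time. Product formulas \cite{Suz91,CST+21} apply every term. The qDRIFT method \cite{Cam19} applies randomly sampled terms, and needs $O(\lambda^2t^2/\varepsilon)$ of them, the same quadratic cost as in the samplizer. Qubitization \cite{LC19,GSLW19} needs only about $\lambda t$ queries, but each query must reach an arbitrary site in superposition and so takes $\Omega(n)$ gates. This leads to the question:
\[
\textit{Can a dense local Hamiltonian be simulated with about as many gates as queries?}
\]

\subsection{Main results}

We give a positive answer when the weight is evenly distributed over the sites. Time complexity means the number of one- and two-qubit gates. Gates may act on any pair of qubits, and ancillas are allowed. No quantum random access memory is assumed.

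\subsubsection{Hamiltonian simulation}

We write a $k$-local Hamiltonian as $H=\lambda\,\E_{\gamma}[h_\gamma]$ with $\Abs{h_\gamma}\le1$. Its \emph{local weight} $\Lambda$ bounds the total weight of the terms that touch any one site. We are given one subroutine that samples $\gamma$ in superposition, and another that applies $e^{-i\theta h_\gamma}$ to $k$ fixed scratch registers (see Definition~\ref{def:access}). Moving data into these registers is part of our cost.

\begin{theorem}[Theorem~\ref{thm:sim} simplified]\label{thm:sim-intro}
Let $k$ be constant, and let $H$ act on $n$ qubits or $n$ fermionic modes. If both subroutines have polylogarithmic size, then $e^{-iHt}$ can be implemented to error $\varepsilon$ with $\hO(n+n\Lambda t)$ gates and depth $\hO(1+\Lambda t)$.
\end{theorem}

The theorem needs no geometry, symmetry, commutativity or low-rank structure. The error enters only through the hidden factor, which is $\exp(O((\log\log(n\lambda t/\varepsilon))^2))$ for $\lambda t\ge1$. We call $H$ \emph{balanced} if $\Lambda=O(\lambda/n)$. Table~\ref{tab:sim} compares our bounds with the best earlier ones that we know.

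\begin{table}[ht]
\centering
\caption{Gate counts for $t\ge1$ and efficiently computable terms (Corollary~\ref{cor:examples}). The dependence on $\varepsilon$ is omitted, and the couplings are not assumed to have low rank.}
\label{tab:sim}
\medskip
\begin{tabular}{lll}
\toprule
Hamiltonian & Earlier work & This work\\
\midrule
Balanced, $\lambda t\ge1$ & $\tO(\min\{n\lambda t,\lambda^2t^2\})$ \cite{LC19,Cam19} & $\hO(n+\lambda t)$\\
Mean-field, $\lambda=n$, $k\ge3$ & $\tO(n^2t)$ \cite{LC19} & $\hO(nt)$\\
Power-law chain, $1\le\alpha<2$ & $n^{2-\alpha/2+o(1)}t^{1+o(1)}$ \cite{LSTT23} & $\hO(nt)$\\
Power-law chain, $0<\alpha<1$ & $n^{5/2-\alpha+o(1)}t^{1+o(1)}$ \cite{LSTT23} & $\hO(n^{2-\alpha}t)$\\
Sachdev--Ye--Kitaev & $\tO(n^{7/2}t)$ \cite{BBN19} & $\hO(n^{5/2}t)$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Time-efficient estimators}

The average of an observable over all tuples of samples is balanced. Phase estimation therefore measures it quickly, with no additional samples.

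\begin{theorem}[Theorem~\ref{thm:ustat} and Corollary~\ref{cor:apps} simplified]
Let $k$ be constant, and let $O$ be a $k$-copy observable with $\Abs{O}\le1$ whose controlled evolution has polylogarithmic-size circuits. Its average over $n$ samples can be measured to precision $\varepsilon$ in time $\hO(n+1/\varepsilon)$. In particular, for $N$-dimensional states and constant error, $2$-R\'enyi entropy estimation and closeness testing take $O(N)$ samples and $\hO(N)$ time.
\end{theorem}

For these two tasks, implementing the optimal measurement with the Fourier transform over the symmetric group from \cite{RRZ26} takes $\tO(N^{5/2})$ time. Closeness testing with single-copy measurements needs $\Omega(N^{3/2})$ samples \cite{CHLL22}. Our method also applies when $O$ is not a combination of permutations.

\subsubsection{Short product formulas}

With Suzuki's formulas, our analysis would give a hidden factor of $2^{O(\sqrt\ell)}$. We reduce it with the following result, which applies to any sum of matrices.

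\begin{theorem}[Theorem~\ref{thm:formula} simplified]
For every $p\ge2$, there is a product formula of order $p$ for $e^{\tau(X_1+\dots+X_m)}$ with $m\cdot p^{O(\log p)}$ exponentials and real coefficients of magnitude at most $p^{O(\log p)}$.
\end{theorem}

\subsection{Techniques}

\paragraph{Coherent sampling.}
We use about $\lambda/(k\Lambda)$ ancilla registers, called \emph{workers}. Each holds a superposition of labels $\gamma$. Let $V$ be the sum of the terms named by the workers, and let $R$ reflect every worker about its initial state. The operator $(V+RVR)/2$ leaves the workers in their initial state and acts on the system as a multiple of $H$. We simulate it by a product formula. Typical labels collide rarely, so a few sorting networks can serve all workers at once. This shares the $\Omega(n)$ cost of reaching the sites.

\paragraph{Bounding collisions.}
The usual commutator bounds are too weak for this formula. They use the operator norm, which includes the branch where all workers choose the same site. Even on a typical state, a collision of probability $\beta$ has amplitude $\sqrt\beta$, and summing these amplitudes loses a polynomial factor.

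We instead bound the overlap between the actual and ideal states. Its derivative is a sum of matrix elements of nested commutators. In each matrix element, \emph{both} vectors have label marginals that are pointwise bounded by a multiple of the product distribution. Each collision then contributes its probability rather than its amplitude.

\paragraph{Doubling the order.}
Up to degree $2p+1$, the errors of order-$p$ formulas combine linearly. Cancelling them imposes only $O(p^2)$ conditions, which we solve explicitly. Each doubling of the order thus multiplies the length by a polynomial in $p$.

\subsection{Lower bounds}

\begin{theorem}[Theorem~\ref{thm:lb} simplified]
With black-box access to the terms, simulating balanced Hamiltonians takes time $\Omega(n+\lambda t)$ in the worst case, for $\lambda t\ge\pi$. Estimating $\tr(O\rho^{\otimes k})$ to error $\varepsilon$ takes $\Omega(1/\varepsilon)$ calls to a black-box $O$, however many samples are available.
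\end{theorem}

Both bounds follow from standard arguments. We include them to show that the upper bounds are tight up to the hidden factor.

\subsection{Related work}

The closest simulation results are those of Low, Su, Tong and Tran \cite{LSTT23}, who implement Trotter steps with fewer gates than terms. They reach our power-law exponents when the off-diagonal blocks of the coupling matrix have low rank. Without that assumption, they obtain the bounds in Table~\ref{tab:sim}. They also show that arbitrary two-local couplings need about $n^2$ gates, so some access assumption is unavoidable. For lattices with short-range interactions, Haah, Hastings, Kothari and Low \cite{HHKL18} achieve $\tO(nt)$ gates, with a smaller overhead than ours.

Several of our ingredients are known. Zeno dynamics with a single label register was used for Hamiltonian simulation in \cite{DHMA24}, and higher-order Zeno sequences were built from product formulas in \cite{DKMA25}. Our remainder formula is a form of the one in \cite{CST+21}. Moving quantum data with sorting networks is the technique of \cite{BBG+13}. Lemma~\ref{lem:spread} is a many-register form of the familiar bound on amplitude growth in Grover search. That errors linear in a perturbation impose few order conditions appears in \cite{McL95}. Our contributions are the analysis of many workers acting on one system, and the recursion that doubles the order.

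On the estimation side, the observables we measure and their sample bounds come from \cite{GB10,AISW20,BOW19}. Only the running time is new.

\subsection{Discussion}

The constants in our construction are large, and we make no claim about practical sizes. Some questions remain.
\begin{enumerate}
\item Can the factor $\ell^{O(\log\ell)}$ be made polynomial in $\ell$? Product formulas of order $p$ with length and coefficients polynomial in $p$ would suffice.
\item What is the gate complexity of unbalanced Hamiltonians? For a star, $\Lambda=\lambda$, and Theorem~\ref{thm:sim-intro} does not improve on qubitization.
\item For $k\ge3$, a U-statistic can be accurate to much better than $1/n$. The term $1/\varepsilon$ then dominates our running time. Which structured observables avoid it?
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:overview} defines the access model and gives the algorithm. Section~\ref{sec:formula} constructs the product formulas, and Section~\ref{sec:sim} analyzes the simulation. The estimators are in Section~\ref{sec:est} and the lower bounds are in Section~\ref{sec:lb}.

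\section{Overview}\label{sec:overview}

\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The system has $n$ \emph{sites} of $b$ qubits each, and $k\le n$.

\begin{definition}[Sampling access]\label{def:access}
Let $\mu$ be a distribution on labels $\gamma\in\{0,1\}^a$. Each label in its support contains a nonempty list $\supp(\gamma)$ of at most $k$ distinct sites, and determines a Hermitian operator $h_\gamma$ on those sites with $\Abs{h_\gamma}\le1$. Sampling access to
\[
H=\lambda\sum_\gamma\mu(\gamma)h_\gamma
\]
consists of the following subroutines, their inverses and their controlled versions.
\begin{enumerate}
\item $\Prep$ maps $\ket0$ to a state $\ket\mu=\sum_\gamma m_\gamma\ket\gamma$ with $\abs{m_\gamma}^2=\mu(\gamma)$.
\item $\Term(\theta)$, for $\abs\theta\le1$, acts on a label register and $k$ scratch registers of $b$ qubits. Given the label $\gamma$, it applies $e^{-i\theta h_\gamma}$ with the scratch registers in place of the listed sites.
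\end{enumerate}
A local weight of $H$ is a known number $\Lambda\ge\lambda\max_i\Pr_\mu[i\in\supp(\gamma)]$.
\end{definition}

Any garbage produced by $\Prep$ is regarded as part of the label. Summing over the sites gives $\lambda\le n\Lambda$. Two labels \emph{overlap} if their lists share a site. A label drawn from $\mu$ overlaps any fixed label with probability at most
\begin{equation}\label{eq:beta}
\beta:=k\Lambda/\lambda.
\end{equation}

We use Batcher's sorting network \cite{Bat68}, which sorts $m$ items with $O(m\log^2m)$ comparators in $O(\log^2m)$ layers. Recording the outcome of each comparison makes it reversible.

\subsection{The algorithm}

Take $M$ label registers, the workers. For $w\in[M]$, define
\[
E_w=\ket\mu\bra\mu_w,\qquad R_w=2E_w-I,\qquad
A_w=-\frac i2\sum_\gamma\ket\gamma\bra\gamma_w\otimes h_\gamma,\qquad B_w=R_wA_wR_w.
\]
We call $A_w$ and $B_w$ the \emph{letters} of worker $w$. Let $R=\prod_wR_w$, so that $B_w=RA_wR$, and let $Z=\sum_w(A_w+B_w)$. A unit vector $\ket\mu^{\otimes M}\ket\psi$ is called \emph{clean}. On clean vectors, $A_w+B_w$ acts as $(I+R_w)A_w=2E_wA_w$, that is, as $-iH/\lambda$. Hence
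\begin{equation}\label{eq:clean}
e^{\tau Z}\ket\mu^{\otimes M}\ket\psi=\ket\mu^{\otimes M}e^{-i\tau MH/\lambda}\ket\psi.
\end{equation}
The first-order formula for $Z$ is
\begin{equation}\label{eq:sweep}
S_1(\theta)=L(\theta)\,R\,L(\theta)\,R,\qquad\text{where } L(\theta)=e^{\theta A_1}\cdots e^{\theta A_M}.
\end{equation}
Theorem~\ref{thm:formula} turns it into a formula of order $p$,
\begin{equation}\label{eq:U}
U(\tau)=\prod_{j=1}^rS_1(a_j\tau)^{\sigma_j},\qquad\sigma_j\in\{\pm1\}.
\end{equation}
Fix an integer $K\ge\max\{r,\sum_j\abs{a_j},p+1\}$ with $K=p^{O(\log p)}$.

\begin{algorithm}[ht]
\caption{$\texttt{simulate}(t,\varepsilon)$}\label{algo}
\begin{algorithmic}[1]
\Require Sampling access to $H$ with local weight $\Lambda$, and an input state $\ket\psi$.
\Ensure A state within distance $\varepsilon$ of $e^{-iHt}\ket\psi$.
\State $p\gets\lceil C\log((2+\lambda t)/\varepsilon)\rceil$ for a large absolute constant $C$.
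\State $M\gets\lceil\min\{1/\beta,\lambda t\}\rceil$, \ $T\gets\lceil2(4K)^6\lambda t/M\rceil$, \ $\tau\gets\lambda t/(MT)$.
\State Apply $\Prep$ to each of the $M$ workers.
\For{$j=1,\dots,T$}
\State Apply $U(\tau)$, implementing each $L(\theta)^{\pm1}$ by Lemma~\ref{lem:schedule} with $D=150K^2$.
\EndFor
\State Apply $\Prep^\dag$ to each worker.
\end{algorithmic}
\end{algorithm}

The choice of $M$ in Algorithm~\ref{algo} ensures that
\begin{equation}\label{eq:M}
(M-1)\beta\le1\qquad\text{and}\qquad kM\le2n.
\end{equation}

\section{Short Product Formulas}\label{sec:formula}

In this section, $x_1,\dots,x_m$ are noncommuting variables, $z=\sum_ix_i$, and $S_1(\tau)=e^{\tau x_1}\cdots e^{\tau x_m}$. We work with formal power series, so the conclusion holds when any matrices are substituted for the variables.

\begin{theorem}\label{thm:formula}
For every $p\ge2$, there are $r\le p^{O(\log p)}$, real numbers $a_1,\dots,a_r$ of magnitude at most $p^{O(\log p)}$, and signs $\sigma_1,\dots,\sigma_r$, all independent of $m$, such that
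\[
\prod_{j=1}^rS_1(a_j\tau)^{\sigma_j}=e^{\tau z}+O(\tau^{p+1}).
\]
\end{theorem}

The proof needs a way to isolate one moment using only the weights $\pm1$. A \emph{signed set} is a finite list of points $u$, each with a sign $\sigma$. Its $j$-th moment is $\sum\sigma u^j$.

\begin{lemma}\label{lem:nodes}
Let $P\ge3$ and $\eta=(P+1)^{-2P-3}$. For each $q\in[P]$, there is a signed set $\nu_q$ of $2P$ points in $[0,P+1]$ whose $q$-th moment is $\eta$ and whose other moments of orders $0,\dots,P$ vanish.
\end{lemma}

\begin{proof}
Let $g(u)=\prod_{i=1}^P(u-i)$. Let $\widetilde g$ be the polynomial part of the Laurent series $g(u)\exp(-\eta u^{-q}/q)$ at infinity. It is monic of degree $P$, and
\[
\ln\frac{\widetilde g(u)}{g(u)}=-\frac\eta qu^{-q}+O(u^{-P-1}).
\]
The left side also equals $-\sum_{j\ge1}(\widetilde s_j-s_j)u^{-j}/j$, where $\widetilde s_j$ and $s_j$ are the $j$-th power sums of the roots of $\widetilde g$ and $g$. We therefore give the roots of $\widetilde g$ the sign $+1$ and those of $g$ the sign $-1$.

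It remains to locate the roots of $\widetilde g$. The absolute values of the coefficients of $g$ sum to $(P+1)!$. Hence, on $[0,P+1]$,
\[
\abs{\widetilde g-g}\le2\eta\,(P+1)!\,(P+1)^P\le1/8.
\]
At $\frac12,\frac32,\dots,P+\frac12$, the values of $g$ alternate in sign and have magnitude at least $1/4$. So $\widetilde g$ has a root between each two consecutive such points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Suppose that $S(\tau)$ is a formula of the stated form and of order $p\ge1$. Put $P=2p+1$. We will build a formula of order $P$ from $O(P^4)$ factors $S(u\tau)^{\pm1}$ with $\abs u\le P^{O(1)}$. Starting from $S_1$ and repeating this $O(\log p)$ times proves the theorem.

Discard all terms of degree greater than $P$ in the variables. Let $\mathcal I$ be the ideal spanned by the terms of degrees $p+1,\dots,P$. The product of two elements of $\mathcal I$ is zero. Write $y_q$ for the part of $y$ of degree $q$, and put $\mathcal Dy=[z,y]$. Let $\delta_u$ be the algebra homomorphism $x_i\mapsto ux_i$, so that $S(u)=\delta_uS(1)$.

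\emph{Expressing the error.}
Write $S(1)=e^z(1+y)$ with $y\in\mathcal I$. Then $S(1)^2=e^{2z}(1+y+e^{-\mathcal D}y)$ and $S(2)=e^{2z}(1+\delta_2y)$. Therefore
\[
S(1)^{-2}S(2)=1+f,\qquad f=(\delta_2-1-e^{-\mathcal D})y\in\mathcal I.
\]
In degree $q\ge p+1\ge2$, this reads
\[
y_q=\frac1{2^q-2}\Bigl(f_q+\sum_{i\ge1}\frac{(-\mathcal D)^i}{i!}y_{q-i}\Bigr).
\]
It follows that $y=\sum_{q,j}c_{q,j}\mathcal D^jf_q$. Here and below the sum is over $q>p$ and $j\ge0$ with $q+j\le P$, and
\[
c_{q,0}=\frac1{2^q-2},\qquad c_{q,j}=\frac1{2^{q+j}-2}\sum_{i=1}^j\frac{(-1)^i}{i!}c_{q,j-i}.
\]
Since $\sum_{i\ge1}1/i!<2$, induction gives $\abs{c_{q,j}}\le1$.

\emph{Cancelling the error.}
For real $u$ and $v$, define
\[
G(u,v)=S(v)S(u)^{-2}S(2u)S(v)^{-1}=1+e^{v\mathcal D}\delta_uf
=1+\sum_{q,j}\frac{u^qv^j}{j!}\mathcal D^jf_q.
\]
Multiplying such elements adds their parts in $\mathcal I$, and inverting one negates its part. Suppose that a signed set of pairs $(u,v)$ satisfies
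\begin{equation}\label{eq:moments}
\sum\sigma u^qv^j=-j!\,c_{q,j}\qquad\text{for all }(q,j)\text{ in the range above}.
\end{equation}
Then $S(1)\prod G(u,v)^\sigma=e^z(1+y)(1-y)=e^z$. Multiplying all arguments by $\tau$ gives a formula of order $P$.

We meet the conditions \eqref{eq:moments} one at a time. Let $\nu_0$ be the single point $0$ with sign $+1$. Put $\eta_0=1$ and $\eta_j=\eta$ for $j\ge1$. For a given $(q,j)$, multiply the points of $\nu_q$ by a number $\kappa\ge0$, and take the Cartesian product with $\nu_j$, multiplying signs. By Lemma~\ref{lem:nodes}, its $(q,j)$ moment is $\kappa^q\eta\eta_j$, and its other moments in the range vanish. Choose
\[
\kappa=\Bigl(\frac{j!\,\abs{c_{q,j}}}{\eta\eta_j}\Bigr)^{1/q},
\]
and reverse all signs if needed. Since $q>P/2$, we have $\kappa\le P^{O(1)}$. The union of these $O(P^2)$ sets satisfies \eqref{eq:moments} and has $O(P^4)$ points.
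\end{proof}

The coefficients come from arithmetic and from finding isolated real roots. They can be computed classically to $s$ bits in time $p^{O(\log p)}\poly(s)$.

\section{Hamiltonian Simulation}\label{sec:sim}

This section proves the following theorem.

\begin{theorem}\label{thm:sim}
Suppose that we have sampling access to $H$ with local weight $\Lambda$. For $t>0$ and $0<\varepsilon<1/2$, Algorithm~\ref{algo} is a unitary circuit $W$ such that
\[
\Abs*{W\ket0\ket\psi-\ket0e^{-iHt}\ket\psi}\le\varepsilon
\]
for every unit vector $\ket\psi$. It uses
\begin{itemize}
\item $\hO(1+\lambda t)$ calls to $\Prep$ and $\Term$;
\item $\hO\bigl(nb(1+k\Lambda t)+a(1+\lambda t)\bigr)$ other gates;
\item depth $\hO(1+k\Lambda t)$, counting each call as one gate.
\end{itemize}
The hidden factor is $\ell^{O(\log\ell)}$ with $\ell=\log_2(nab(2+\lambda t)/\varepsilon)$. The same bounds hold for the controlled evolution. They also hold when the sites are fermionic modes in the Jordan--Wigner encoding and every $h_\gamma$ is even.
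\end{theorem}

\subsection{Spread states}

All vectors below are supported on labels with $\mu(\gamma)>0$. For a vector $\phi$ on the workers and the sites, a set $F\subseteq[M]$, and labels $\gamma_F=(\gamma_w)_{w\in F}$, define
\[
\phi(\gamma_F)=\frac{(\bra{\gamma_F}\otimes I)\phi}{\prod_{w\in F}m_{\gamma_w}}.
\]
This is a vector on the remaining workers and the sites. In this notation,
\begin{equation}\label{eq:inner}
\langle\phi',\phi\rangle=\E_{\gamma_F\sim\mu^{\otimes F}}\langle\phi'(\gamma_F),\phi(\gamma_F)\rangle,
\end{equation}
and for $w\in F$, the operator $E_w$ averages $\phi(\gamma_F)$ over $\gamma_w\sim\mu$.

\begin{definition}
A unit vector $\phi$ is $c$-spread if $\Abs{\phi(\gamma_F)}\le c^{\abs F}$ for every $F$ and every $\gamma_F$.
\end{definition}

Equivalently, measuring the workers in $F$ gives each outcome with at most $c^{2\abs F}$ times its probability under $\mu^{\otimes F}$. Clean vectors are $1$-spread.

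\begin{lemma}\label{lem:spread}
Let $\phi$ be $c$-spread. Applying a unitary to the sites, controlled on the labels, gives a $c$-spread vector. Applying $R$ gives a $(c+2)$-spread vector.
\end{lemma}

\begin{proof}
A controlled unitary does not change the distribution of the labels. For the second claim, fix $F$. The reflections outside $F$ preserve $\Abs{\phi(\gamma_F)}$. Expand the others as
\[
\prod_{w\in F}R_w=\sum_{J\subseteq F}(-1)^{\abs{F\setminus J}}2^{\abs J}E_J,\qquad E_J=\prod_{w\in J}E_w.
\]
We have $(E_J\phi)(\gamma_F)=(\bra\mu^{\otimes J}\otimes I)\phi(\gamma_{F\setminus J})$, which has norm at most $c^{\abs{F\setminus J}}$. Summing over $J$ gives $(c+2)^{\abs F}$.
\end{proof}

The next lemma is the main estimate. Each worker after the first costs a factor $\beta$.

\begin{lemma}\label{lem:comm}
Let $X_0,\dots,X_p$ be letters that belong to exactly $j$ distinct workers, and let
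\[
\mathcal C=[X_p,[X_{p-1},\dots,[X_1,X_0]\dots]].
\]
If $\phi$ and $\phi'$ are $c$-spread, then
\[
\abs{\langle\phi',\mathcal C\phi\rangle}\le9^{p+1}c^{2j}\bigl(9(p+1)^2\beta\bigr)^{j-1}.
\]
\end{lemma}

\begin{proof}
Let $F$ be the set of these workers, and regard vectors as functions of $\gamma_F$. For a label $\zeta$, let $Q_{w,\zeta}$ be the linear map that substitutes $\zeta$ for the argument $\gamma_w$. Then $E_w=\E_{\zeta\sim\mu}Q_{w,\zeta}$. Define random operators
\[
\widetilde X_s=\begin{cases}
A_w,&X_s=A_w,\\
(2Q_{w,\zeta_s}-I)A_w(2Q_{w,\zeta_s'}-I),&X_s=B_w,
\end{cases}
\]
where all $\zeta_s$ and $\zeta_s'$ are drawn independently from $\mu$. Let $\widetilde{\mathcal C}$ be their nested commutator. By multilinearity, $\E\widetilde{\mathcal C}=\mathcal C$. So \eqref{eq:inner} gives
\begin{equation}\label{eq:sampled}
\langle\phi',\mathcal C\phi\rangle=\E_{\gamma_F,\zeta,\zeta'}\bigl\langle\phi'(\gamma_F),(\widetilde{\mathcal C}\phi)(\gamma_F)\bigr\rangle.
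\end{equation}
With respect to the norm $\max_{\gamma_F}\Abs{\phi(\gamma_F)}$, a substitution has norm at most $1$ and $A_w$ has norm at most $1/2$. Thus $\widetilde{\mathcal C}$ has norm at most $2^p(9/2)^{p+1}\le9^{p+1}$. The integrand in \eqref{eq:sampled} therefore has magnitude at most $9^{p+1}c^{2j}$.

We now bound the probability that it is nonzero. Fix all the labels. Let $\Gamma_w$ consist of $\gamma_w$ and the labels $\zeta_s,\zeta_s'$ attached to letters of $w$. Each $\widetilde X_s$ restricts to an operator on functions on the grid $\prod_{w\in F}\Gamma_w$, and this grid contains $\gamma_F$. If $X_s$ belongs to $w$, the restriction acts only on coordinate $w$ and on the sites listed by labels in $\Gamma_w$.

Order the workers by their first appearance in $X_0,\dots,X_p$. Suppose that $w$ first appears at position $s\ge1$, and that no label in $\Gamma_w$ overlaps a label of an earlier worker. Then $\widetilde X_s$ commutes on the grid with $\widetilde X_0,\dots,\widetilde X_{s-1}$, and so $(\widetilde{\mathcal C}\phi)(\gamma_F)=0$.

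Hence the integrand vanishes unless each of the $j-1$ later workers overlaps an earlier one. There are at most $3(p+1)$ labels, and they are independent. Reveal them worker by worker. By \eqref{eq:beta}, each required overlap has conditional probability at most $9(p+1)^2\beta$.
\end{proof}

\subsection{Error of one step}

\begin{lemma}\label{lem:step}
Suppose that $(M-1)\beta\le1$. For every clean vector $\Omega$ and every $\tau\ge0$,
\[
\Abs*{U(\tau)\Omega-e^{\tau Z}\Omega}^2\le2M\bigl((4K)^6\tau\bigr)^{p+1}.
\]
\end{lemma}

\begin{proof}
Write $U(\tau)=e^{\tau G_1}\cdots e^{\tau G_J}$, where each $G_\nu$ is a real multiple of a letter. For any one worker, the absolute values of these multiples sum to at most $2K$. For $u\in(\nu-1,\nu]$, put
\[
G(u)=G_\nu,\qquad P(u)=e^{\tau G_1}\cdots e^{\tau G_{\nu-1}}e^{\tau(u-\nu+1)G_\nu}.
\]
Then $U'(\tau)=Y(\tau)U(\tau)$, where $Y(\tau)=\int_0^JP(u)G(u)P(u)^\dag\,du$. For any fixed operator $X$,
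\[
P(u)XP(u)^\dag=X+\tau\int_0^uP(v)[G(v),X]P(v)^\dag\,dv.
\]
Applying this identity $p$ times writes $Y(\tau)$ as a polynomial in $\tau$ of degree less than $p$, plus a remainder of order $\tau^p$. Since $U$ has order $p$, we have $Y(\tau)=Z+O(\tau^p)$, so the polynomial equals $Z$. Thus
\begin{equation}\label{eq:remainder}
Y(\tau)-Z=\tau^p\int\limits_{0\le u_p\le\dots\le u_0\le J}P(u_p)\,[G(u_p),\dots,[G(u_1),G(u_0)]\dots]\,P(u_p)^\dag\,du_0\cdots du_p.
\end{equation}

Let $g(\tau)=\langle e^{\tau Z}\Omega,U(\tau)\Omega\rangle$. As $Z$ is anti-Hermitian,
\[
g'(\tau)=\langle e^{\tau Z}\Omega,(Y(\tau)-Z)U(\tau)\Omega\rangle.
\]
After substituting \eqref{eq:remainder}, each commutator stands between the vectors
\[
\phi'=P(u_p)^\dag e^{\tau Z}\Omega\qquad\text{and}\qquad\phi=P(u_p)^\dag U(\tau)\Omega.
\]
By \eqref{eq:clean}, $e^{\tau Z}\Omega$ is clean. The operator $P(u_p)$ is an initial part of the product $U(\tau)$, and $P(u_p)^\dag U(\tau)$ is the rest. Any run of exponentials of $B$-letters is a run of exponentials of $A$-letters between two copies of $R$. So each of the two operators is a product of label-controlled unitaries and at most $2K$ copies of $R$. By Lemma~\ref{lem:spread}, both $\phi$ and $\phi'$ are $5K$-spread.

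Apply Lemma~\ref{lem:comm}, and group the terms by the sequence $(w_0,\dots,w_p)$ of workers. The integrated coefficients for one sequence total at most $(2K)^{p+1}$. There are at most $K^{p+1}$ patterns of equalities among the $w_s$. A pattern with $j$ distinct workers is realized by at most $M(M-1)^{j-1}$ sequences. Therefore
\begin{align*}
\abs{g'(\tau)}&\le\tau^p(2K)^{p+1}K^{p+1}\max_{1\le j\le p+1}M(M-1)^{j-1}\,9^{p+1}(5K)^{2j}(9K^2\beta)^{j-1}\\
&\le M\tau^p(4050K^6)^{p+1}.
\end{align*}
Since $g(0)=1$ and $4050<4^6$, integration gives $\abs{1-g(\tau)}\le M((4K)^6\tau)^{p+1}$. The squared distance in the statement is $2-2\operatorname{Re}g(\tau)$.
\end{proof}

\subsection{Serving all workers at once}

A \emph{chain} of length $d$ is a sequence of workers $w_1<\dots<w_d$ in which consecutive labels overlap.

\begin{lemma}\label{lem:schedule}
Assume \eqref{eq:M}, and let $\abs\theta\le1$ and $D\ge1$. There is a circuit that applies a label-controlled unitary to the sites, returns its ancillas to zero, and agrees with $L(\theta)$ on all labels with no chain of length $D+1$. It uses $DM$ calls to $\Term$ and $\tO(Dnb)$ other gates, and has depth $\tO(D)$. The same holds for $L(\theta)^{-1}$.
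\end{lemma}

\begin{proof}
Consider the factors in the order in which they are applied. Define the level of a worker to be one more than the largest level of an earlier worker that it overlaps, or $1$ if there is none. Workers of equal level have disjoint lists. Applying the factors level by level preserves the order of every overlapping pair, so it gives the same product. If there is no chain of length $D+1$, all levels are at most $D$.

For $d=1,\dots,D$, we compute which workers have level $d$. These are the unassigned workers that come first, among unassigned workers, at each of their sites. To find them, sort the at most $kM$ pairs (site, unassigned worker), mark the first pair at each site, and undo the sort.

To execute level $d$, give every worker $k$ scratch registers. Tag each site with its own index. Tag each scratch register needed at level $d$ with the site it should receive, and tag the others with $\infty$. Sort the $n+kM$ registers by their tags. Exchange the contents of neighbors that have the same finite tag, and run the network backwards. Each finite tag occurs at most twice, so the exchanges are disjoint. The tags have not changed, so the backward run erases the comparison records.

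The required sites are now in the scratch registers. Each worker calls $\Term(\pm\theta/2)$, controlled on having level $d$. Repeating the routing returns the data. At the end we uncompute all tags and levels, which depend only on the labels. Each level uses a constant number of sorts of $O(n)$ items, each of $O(b+\log n)$ qubits.
\end{proof}

\subsection{Proof of the simulation theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
\emph{Error.}
Start one step from a clean vector. In the exact product \eqref{eq:U}, the vector entering each factor $L(\theta)^{\pm1}$ is $5K$-spread. If its labels were measured, a chain of length $D+1$ would occur with probability at most
\[
\binom M{D+1}(5K)^{2(D+1)}\beta^D\le M\,\frac{(25K^2)^{D+1}}{(D+1)!}\le M2^{-D-1}\le M2^{-p-1}.
\]
Here we used \eqref{eq:M} and $D=150K^2$. Replacing one factor by the circuit of Lemma~\ref{lem:schedule} thus changes the vector by at most $2\sqrt{M2^{-p-1}}$. There are at most $2K$ such factors.

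Since $(4K)^6\tau\le1/2$, Lemma~\ref{lem:step} shows that the implemented step is within $6K\sqrt{M2^{-p-1}}$ of $e^{\tau Z}$ on every clean vector. The ideal evolution keeps vectors clean and the implemented step is unitary. So the errors of the $T$ steps add up to at most
\[
6KT\sqrt{M2^{-p-1}}.
\]
We have $M\le1+\lambda t$, $T\le1+2(4K)^6\lambda t$ and $\log K=O(\log^2p)$. The total is therefore at most $\varepsilon$ when $C$ is large enough. By \eqref{eq:clean}, the $T$ ideal steps apply $e^{-iHt}$.

\emph{Complexity.}
The choice of $M$ gives $\lambda t/M\le\max\{1,k\Lambda t\}$. Hence $T=\hO(1+k\Lambda t)$ and $TM=\hO(1+\lambda t)$. One step uses Lemma~\ref{lem:schedule} at most $2K$ times and applies $R$ at most $2K$ times. Each $R$ takes $2M$ calls to $\Prep$ or its inverse and $O(Ma)$ other gates, in depth $O(\log(2a))$. Since $K$ and $D$ are $\ell^{O(\log\ell)}$, the bounds follow.

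\emph{Control.}
It suffices to control the calls to $\Term$, after copying the control qubit to the workers. When the control is off, every $L(\theta)$ is the identity, and so is \eqref{eq:sweep}.

\emph{Fermions.}
The error analysis and the reordering by levels use locality only through the fact that terms with disjoint lists commute. This holds for even fermionic operators, so only the routing changes.

Treat the scratch registers as additional empty modes, with those of each worker consecutive in the Jordan--Wigner order. An even operator on consecutive modes acts only on their qubits, as $\Term$ requires. A routing permutation $\pi$ must now be accompanied by the sign of its action on the ordered list of occupied modes. To compute this sign, first obtain the values $\pi(i)$ by routing the indices themselves. One sort then produces the list of values $\pi(i)$ for occupied $i$, in increasing order of $i$, followed by increasing dummy values larger than all of them. Sort this list by value. The parity of the number of exchanges is the required sign. Apply the sign, uncompute, and route the qubits. This adds a constant number of sorts per level.
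\end{proof}

\subsection{Examples}

Call a family of terms on $O(1)$ qubits or modes \emph{efficiently computable} if the matrix of a term can be computed from its indices, to $s$ bits, in time $\poly(\log n,s)$. For such a family, $\Term$ can be implemented with polylogarithmically many gates, to an error that is negligible over all calls.

\begin{corollary}\label{cor:examples}
Suppose that the terms below are efficiently computable, and that $k$ and $\alpha\ge0$ are constants.
\begin{enumerate}
\item Let $H=\sum_{I\in[n]^k}h_I$, where $h_I$ acts on the qubits or modes in $I$, is even in the fermionic case, and has norm at most $J$. Then $e^{-iHt}$ takes $\hO(n+Jn^kt)$ gates.
\item Let $H=\sum_{i<j}h_{ij}$ act on a chain of $n$ qubits, with $\Abs{h_{ij}}\le(j-i)^{-\alpha}$. For $t\ge1$, $e^{-iHt}$ takes $\hO(nt)$ gates if $\alpha\ge1$, and $\hO(n^{2-\alpha}t)$ gates if $\alpha<1$.
\end{enumerate}
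\end{corollary}

\begin{proof}
For the first item, sample $I$ uniformly and use the term $h_I/J$. Then $\lambda=Jn^k$, and we can take $\Lambda=k\lambda/n$.

For the second, sample $i\in[n]$ uniformly. Sample an integer $0\le s\le\log_2n$ with probability proportional to $2^{s(1-\alpha)}$, and then an integer $d\in[2^s,2^{s+1})$ uniformly. Use the term $2^{s\alpha}h_{i,i+d}$, or the zero term on site $i$ if $i+d>n$. This represents $H$ with $\lambda=n\sum_s2^{s(1-\alpha)}$ and $\Lambda=2\lambda/n$.

In both cases $\Prep$ has polylogarithmic size, and Theorem~\ref{thm:sim} applies.
\end{proof}

Mean-field Hamiltonians have $J=n^{1-k}$. The Sachdev--Ye--Kitaev model has $k=4$ and $J=\tO(n^{-3/2})$. For that model the corollary requires couplings generated by a small circuit, such as pseudorandom ones. It does not cover a stored table of independent couplings.

\section{Time-Efficient Estimators}\label{sec:est}

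Let $O$ be a Hermitian operator on $k$ registers of $b$ qubits, with $\Abs O\le1$ and $k$ constant. A \emph{call to $O$} is a controlled application of $e^{-i\theta O}$ with $\abs\theta\le1$. For $n\ge k$, let $\overline O$ be the average of $O$ over all ordered $k$-tuples of distinct registers out of $n$. Its mean in the state $\rho^{\otimes n}$ is $\tr(O\rho^{\otimes k})$.

\begin{theorem}\label{thm:ustat}
For $\varepsilon,\delta\in(0,1/2)$, there is a measurement that uses $\hO(1/\varepsilon)$ calls to $O$ and $\hO(b(n+1/\varepsilon))$ other gates, with the following property. On every input state, its outcome can be coupled with that of the exact measurement of $\overline O$ so that they differ by at most $\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Sampling a uniform tuple gives sampling access to $\overline O$ with $\lambda=1$ and $\Lambda=k/n$. By Theorem~\ref{thm:sim}, the controlled evolution for time $t=O(1/\varepsilon)$ has the stated cost.

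Phase estimation \cite{NC10} uses $O(\log(1/\varepsilon))$ such evolutions to estimate an eigenvalue within $\varepsilon$ with probability at least $3/4$. With exact evolutions it preserves each eigenspace of $\overline O$. We can therefore repeat it $O(\log(1/\delta))$ times on the same registers and take the median, which fails with probability at most $\delta/2$. Finally, choose the simulation errors to sum to at most $\delta/4$.
\end{proof}

For $k=2$, the term $1/\varepsilon$ already occurs in the usual sample bound. Suppose that $O$ is symmetric in its two registers, and let $O_1=\tr_2(O(I\otimes\rho))$. In the state $\rho^{\otimes n}$, two terms of $\overline O$ on disjoint pairs are uncorrelated. Two terms that share one register have covariance at most $\tr(O_1^2\rho)$, and each term has variance at most $1$. Counting pairs gives the standard bound
\begin{equation}\label{eq:var}
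\operatorname{Var}[\overline O]\le\frac{4\tr(O_1^2\rho)}n+\frac2{n(n-1)}.
\end{equation}
Measuring to precision $\Theta(1/n)$ thus matches the accuracy that \eqref{eq:var} guarantees, using $\hO(n)$ calls and $\hO(nb)$ other gates.

\begin{corollary}\label{cor:apps}
For $N$-dimensional states, the following tasks can be solved with probability at least $2/3$ using $n$ samples and time $\hO(n)$.
\begin{enumerate}
\item Estimating $S_2(\rho)=-\ln\tr(\rho^2)$ within $\varepsilon$, with $n=O(N/\varepsilon+\sqrt N/\varepsilon^2)$.
\item Deciding whether two unknown states $\rho$ and $\sigma$ are equal or have trace distance at least $\varepsilon$, with $n=O(N/\varepsilon^2)$.
\end{enumerate}
\end{corollary}

These sample bounds are optimal by \cite{AISW20} and \cite{OW21}, respectively.

\begin{proof}
For the first task, let $O$ be the swap and put $f=\tr(\rho^2)\ge1/N$. Then $O_1=\rho$ and $\tr(O_1^2\rho)\le f^{3/2}$. By \eqref{eq:var} and Chebyshev's inequality, the exact outcome is within $\varepsilon f/4$ of $f$ with probability at least $0.9$. Apply Theorem~\ref{thm:ustat} with precision $\varepsilon/(4N)$ and $\delta=0.1$, and return the negative logarithm of the outcome.

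For the second task, use samples of $\frac12(\ket0\bra0\otimes\rho+\ket1\bra1\otimes\sigma)$. Let $O$ be the swap of the two state registers times the Pauli $\mathsf Z$ operators on both flags. Its mean is $f=\tr((\rho-\sigma)^2)/4$, which is either $0$ or at least $\varepsilon^2/N$. Also $O_1=\mathsf Z\otimes(\rho-\sigma)/2$, so $\Abs{O_1}^2\le f$, and \eqref{eq:var} gives variance $O(f/n+1/n^2)$. Measure to precision $\varepsilon^2/(4N)$ with $\delta=0.1$, and compare the outcome with $\varepsilon^2/(2N)$. Chebyshev's inequality again gives the claim.

In both cases, a call to $O$ takes $O(\log N)$ gates.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Consider algorithms that use their subroutines as black boxes, and count each call as one time step.
\begin{enumerate}
\item For $\lambda t\ge\pi$, implementing $e^{-iHt}$ to error $1/4$ requires $\Omega(n+\lambda t)$ time, even when $k=b=1$ and $\Lambda=\lambda/n$.
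\item For $\varepsilon\le1/3$, estimating $\tr(O\rho^{\otimes k})$ within $\varepsilon$ with probability $2/3$ requires $\Omega(1/\varepsilon)$ calls to $O$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the hybrid argument \cite{BBBV97}: if two oracles differ by at most $\xi$ in operator norm, then $Q$ calls change the final state by at most $Q\xi$.

For the first item, use labels $(i,s)$ with terms $s\mathsf Z_i$. Here $i$ is uniform and $s\in\{\pm1\}$ has mean $\xi$. Then $H=(\lambda\xi/n)\sum_i\mathsf Z_i$. Compare $\xi=0$ with $\xi=\pi/(2\lambda t)\le1/2$. The two evolutions send $(\ket{0^n}+\ket{1^n})/\sqrt2$ to orthogonal states. The two $\Prep$ unitaries can be chosen $O(\xi)$ apart, and $\Term$ is the same in both cases. So $\Omega(\lambda t)$ calls are needed.

Next, suppose that a circuit leaves $m\ge n/2$ sites untouched. Put them in the state $(\ket{0^m}+\ket{1^m})/\sqrt2$. The second evolution gives this state a relative phase $\pi m/n\in[\pi/2,\pi]$, so the circuit has error greater than $1/4$. Hence $\Omega(n)$ gates or calls are needed as well.

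For the second item, compare $O=0$ with $O=3\varepsilon I$. The estimator must distinguish them, and their calls differ by at most $3\varepsilon$.
\end{proof}

\end{document}
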